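# MINIMAX RATES FOR ESTIMATING AN ENTIRE LOG-CONCAVE DENSITY WHEN APPLYING MULTISTAGE IMPORTANCE SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Importance sampling (IS) increases the asymptotic mean integrated square error (MISE) of a fixed-bandwidth kernel density estimator. We determine how much IS can reduce the MISE when all estimators are allowed and the unknown density $f$ on $\mathbb R^d$ is log-concave and bounded by 1. The user makes $n$ draws in $R$ stages, each stage sampling from a density proportional to $wf$, with $w$ chosen from the earlier draws. For $d\ge3$ and fixed $R$, and with likelihood ratios known up to normalizing constants, we show that the minimax MISE is, up to a logarithmic factor,
$$n^{-\min\{4/(d+4),\ a+a^2+\cdots+a^R\}},\qquad a=2/(d+1).$$
Thus one stage cannot improve the exponent of crude Monte Carlo, but two stages do. For $d\ge6$ every further stage helps, and reaching the limiting rate $n^{-2/(d-1)}$ within logarithmic factors takes $(1+o(1))\log\log n/\log((d+1)/2)$ stages. The one-stage lower bound and the bound $n^{-2/(d-1)}$ persist when the likelihood ratios are known exactly.

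## 1 INTRODUCTION

Importance sampling (IS) moves simulation effort to the part of a distribution that matters most, so one does not expect it to help when the whole distribution is of interest. Nakayama (2011) makes this precise for univariate kernel density estimators. He shows that IS can greatly reduce the asymptotic mean square error at one point, but that every change of measure increases the asymptotic mean integrated square error (MISE). The penalty is governed by the second moment of the likelihood ratio. The same quantity enters the sharp minimax constant of Efromovich (2004) for estimating a smooth univariate density from biased data.

These results concern one sampling distribution, fixed in advance. We ask whether the obstruction survives when the sampling distribution may be revised and any estimator may be used. We answer this for log-concave densities on $\mathbb R^d$, a class whose rates under crude Monte Carlo (CMC) are well understood. Up to logarithmic factors, the CMC minimax rate is $n^{-4/5}$ for $d=1$ and $n^{-2/(d+1)}$ for $d\ge2$ (Kim and Samworth 2016; Kur, Dagan, and Rakhlin 2019).

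We show that no estimator based on a single sampling distribution improves these exponents, which extends Nakayama's conclusion far beyond kernel estimators. For every $d\ge3$, however, the conclusion fails once the distribution can be revised one time. Two stages attain the best exponent when $d=3,4,5$. When $d\ge6$ and the likelihood ratios are known up to constants, each stage adds exactly one term to a geometric series in the exponent. The procedure attaining these rates tilts $f$ by a negative power of its estimated halfspace depth.

We are not aware of earlier rates for this problem, but several ideas have precedents. Sequential design is known to accelerate the estimation of boundaries in regression, though not of smooth regression functions (Korostelev 1999; Castro, Willett, and Nowak 2005). Han and Wellner (2016) show that the boundary of the domain affects the rate in convex regression, and Simchowitz et al. (2018) study adaptive designs for univariate convex regression. Geometrically converging exponents and $\log\log n$ stages occur in batched bandit problems (Perchet et al. 2016). For Wasserstein loss, Coste and Goldman (2026) find that the best IS distribution differs from the target. Our geometric lemmas adapt to densities the regions of Macbeath (1952) and the covering method of Ewald, Larman, and Rogers (1970) and Bárány and Larman (1988).

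Section 2 recalls the kernel result (Section 2.1), defines multistage IS (Section 2.2), and collects facts on log-concave densities (Section 2.3). Section 3 states the lower and upper bounds and derives the number of stages needed. Section 4 contains the proofs, and Section 5 lists what remains open.

## 2 BACKGROUND

Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. Numbered constants stay fixed. We write $|A|$ for the volume of a set $A$, and $x\asymp y$ for $cy\le x\le Cy$.

### 2.1 IS Kernel Density Estimator

Let $X_1,\dots,X_n$ be independent draws from a density $g$ on $\mathbb R$, and let $L=f/g$. The IS kernel estimator with kernel $k$ and bandwidth $h$ is
$$\frac1{nh}\sum_{j=1}^nL(X_j)\,k\Big(\frac{y-X_j}{h}\Big).$$
Its bias does not depend on $g$, and the leading term of its integrated variance is $E_g[L^2(X)]\int k^2/(nh)$. Since $E_g[L^2(X)]\ge1$, the choice $g=f$ minimizes the asymptotic MISE (Nakayama 2011, Section 3.2). In this setting neither $f$ nor $g$ can be evaluated, and the user sees only the draws and their likelihood ratios.

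### 2.2 Multistage Importance Sampling

A *tilt* is a positive, locally integrable function $w$ on $\mathbb R^d$, for which we require $Z=\int wf<\infty$. It defines the IS density and likelihood ratio
$$g=wf/Z,\qquad L=Z/w.$$
Choosing $w$ therefore amounts to choosing the likelihood ratio up to a constant, and CMC is the case $w\equiv1$. This is the form of IS used in umbrella sampling (Torrie and Valleau 1977). It is closely related to the conditional sampling model of Canonne, Ron, and Servedio (2015) and Chakraborty et al. (2016).

An *$R$-stage procedure* has at most $R$ stages. In each it selects a tilt and makes one or more independent draws from the resulting $g$. It makes at most $n$ draws in all and then returns an estimate $\hat f$. The first tilt is nonrandom. All later choices may depend measurably on earlier observations and on auxiliary random numbers. Every draw has unit cost, whatever the tilt.

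We consider two models. In the *self-normalized model* the procedure observes only the draws. In the *exact model* it is also told the constant $Z$ of each stage, so it knows each likelihood ratio exactly. The setting of Section 2.1 is contained in the exact model with $R=1$.

### 2.3 Log-Concave Densities and Halfspace Depth

Let $\mathcal F$ be the class of upper semicontinuous log-concave densities $f$ on $\mathbb R^d$ with $f\le1$. The bound only fixes the scale, and the support is unknown and may be unbounded. Define
$$\mathrm{MISE}_R(n)=\inf\ \sup_{f\in\mathcal F}E\int(\hat f-f)^2,$$
where the infimum is over $R$-stage procedures in the self-normalized model. Define $\mathrm{MISE}^{\rm ex}_R(n)$ likewise in the exact model, so that $\mathrm{MISE}^{\rm ex}_R(n)\le\mathrm{MISE}_R(n)$. If $0\le\hat f,f\le1$, then
$$\int(\hat f-f)^2\le4\int\big(\hat f^{1/2}-f^{1/2}\big)^2.\tag{1}$$
Hence the CMC upper bounds cited in Section 1, which are for Hellinger loss, also apply to the MISE.

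Let $F$ be the probability measure with density $f$. The *halfspace depth* of $x$ is
$$D(x)=\inf\{F(H):H\text{ is a closed halfspace containing }x\};$$
see Nagy, Schütt, and Werner (2019). By Prékopa's theorem, $x\mapsto F(\{y:u\cdot y\ge u\cdot x\})$ is log-concave for each $u$, so $D$ is log-concave. It is positive exactly on the interior $\Omega$ of the support of $f$.

We will use three published results.

**(F1)** For a convex body $U$, let $\mathrm{cap}_U(x)$ be the least volume of $U\cap H$ over closed halfspaces $H\ni x$. For $d\ge2$ and all $\epsilon>0$,
$$|\{x\in U:\mathrm{cap}_U(x)\le\epsilon|U|\}|\le C\epsilon^{2/(d+1)}|U|$$
(Bárány and Larman 1988, combined with Groemer 1974).

**(F2)** For $0<\delta\le1$, the concave functions on $[-1,1]^d$ with sup norm and Lipschitz constant at most $C$ have a $\delta$-net in sup norm of log-cardinality at most $C'\delta^{-d/2}$, where $C'$ depends only on $C$ and $d$ (Bronshtein 1976).

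**(F3)** Let $G_N$ be the empirical measure of $N$ independent draws from $G$. With probability at least $1-CN^{d+1}e^{-cNp}$, every halfspace $H$ with $G(H)\ge p$ satisfies $|G_N(H)/G(H)-1|\le1/5$. This follows from the Vapnik–Chervonenkis relative deviation inequalities (Boucheron, Bousquet, and Lugosi 2005, Theorem 5.1).

## 3 MINIMAX RATES

Set
$$\beta=\frac4{d+4},\qquad a=\frac2{d+1},\qquad a_R=a+a^2+\cdots+a^R,$$
with $a_0=0$. For $d\ge2$, the sequence $a_R$ increases to $a_\infty=2/(d-1)$. We assume $n\ge3$.

### 3.1 Lower Bounds

Our first result limits what a given number of stages can achieve.

**Theorem 1** For $d\ge2$ and every $R\ge1$,
$$\mathrm{MISE}_R(n)\ge c^R\,n^{-a_R}.$$
The bound holds even if $f$ is known to be uniform on a convex body.

The exponent has an informal explanation. Locating a convex boundary to accuracy $t$ requires a draw in each of many caps of volume $t^{(d+1)/2}$. Suppose the earlier stages located it to accuracy $t'$. The next stage can spread $n$ draws over a shell of volume $t'$, and it then resolves $t=(t'/n)^a$. The proof must show that no other tilt does better, including tilts so steep that every draw lands next to the boundary.

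The next result gives bounds that hold for many stages or for exact likelihood ratios.

**Theorem 2**

(a) For $d\ge1$ and every $R$, $\mathrm{MISE}_R(n)\ge cn^{-\beta}$. If $R\le n^{d/(d+4)}$, then also $\mathrm{MISE}^{\rm ex}_R(n)\ge cn^{-\beta}$.

(b) For $d\ge2$ and every $R$, $\mathrm{MISE}^{\rm ex}_R(n)\ge cn^{-2/(d-1)}$.

(c) For $d\ge2$, $\mathrm{MISE}^{\rm ex}_1(n)\ge cn^{-2/(d+1)}$.

Parts (a) and (c) show that in the setting of Section 2.1, no IS density and no estimator improves the CMC exponent on $\mathcal F$. For $d=1,2$, part (a) shows that revising the tilt does not help either, under the stated limit on $R$ in the exact model.

### 3.2 Upper Bound

**Theorem 3** For $d\ge3$ and every $R\ge1$,
$$\mathrm{MISE}_R(n)\le C\Big[\ell_n\,n^{-\beta}+\Big(\frac{\log n}{n}\Big)^{a_R}\Big],$$
where $\ell_n=(\log n)^{7/5}$ if $d=6$, and $\ell_n=1$ otherwise. The constant does not depend on $R$.

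The first stage of our procedure is CMC. Each later stage uses a bounded, piecewise constant tilt. This tilt follows the power $D^{-4/(d+8)}$ where the depth has already been estimated, and it is a large constant elsewhere. The final estimate is a weighted least-squares fit on parallelepipeds whose sizes and shapes come from the estimated depth contours. It is not a fixed-bandwidth kernel estimator, so there is no conflict with Section 2.1.

### 3.3 Optimal Number of Stages

Theorems 1, 2(a), and 3 together determine the exponent for each $R$.

**Corollary 1** Fix $d\ge3$ and $R\ge1$. There are positive constants $c',C'$, depending on $d$ and $R$, such that
$$c'n^{-\min\{\beta,a_R\}}\le\mathrm{MISE}_R(n)\le C'n^{-\min\{\beta,a_R\}}(\log n)^{a_R}.$$
If $d\in\{3,4\}$ and $R\ge2$, or if $d=5$ and $R\ge3$, then the minimax MISE has exact order $n^{-4/(d+4)}$ in both models.

The last statement lists the cases in which $a_R>\beta$. For $d=6$ and fixed $R$ we have $a_R<\beta$, so the factor $\ell_n$ plays no role.

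**Corollary 2** Let $d\ge6$ and $R^\star(n)=\log\log n/\log((d+1)/2)$. With $\lceil R^\star(n)\rceil$ stages, the MISE can be made at most $Cn^{-2/5}(\log n)^{7/5}$ for $d=6$, and at most $C(\log n/n)^{2/(d-1)}$ for $d\ge7$. Conversely, if
$$\mathrm{MISE}_{R(n)}(n)=O\big(n^{-2/(d-1)}(\log n)^s\big)$$
for some fixed $s$, then $R(n)\ge(1-o(1))R^\star(n)$.

*Proof.* We have $a_\infty-a_R=a_\infty a^R$, and $a^R\le1/\log n$ when $R\ge R^\star(n)$. Theorem 3 then gives the upper bounds. For the converse we may assume $R(n)\le R^\star(n)$. Theorem 1 gives $a^{R(n)}\log n=O(\log\log n)$, and taking logarithms completes the proof. ∎

**Example 1** Table 1 lists the minimax exponents. The first two rows combine Theorem 2(a) with the CMC bounds of Kim and Samworth (2016). For $d\ge6$ and up to logarithmic factors, reaching MISE $\epsilon$ takes $\epsilon^{-(d+1)/2}$ draws with CMC and $\epsilon^{-(d-1)/2}$ draws with multistage IS. Thus IS saves a factor $1/\epsilon$, and Theorem 2(b) shows that it cannot save more.

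Table 1: The exponent $r$ in the minimax MISE $n^{-r+o(1)}$ for the self-normalized model. Revising the tilt improves the exponent exactly when $d\ge3$.

| $d$ | CMC | $R=1$ | $R=2$ | $R=3$ | unrestricted $R$ |
|---|---|---|---|---|---|
| 1 | 4/5 | 4/5 | 4/5 | 4/5 | 4/5 |
| 2 | 2/3 | 2/3 | 2/3 | 2/3 | 2/3 |
| 3 | 1/2 | 1/2 | 4/7 | 4/7 | 4/7 |
| 4 | 2/5 | 2/5 | 1/2 | 1/2 | 1/2 |
| 5 | 1/3 | 1/3 | 4/9 | 4/9 | 4/9 |
| 6 | 2/7 | 2/7 | 18/49 | 134/343 | 2/5 |
| 7 | 1/4 | 1/4 | 5/16 | 21/64 | 1/3 |

## 4 PROOFS

In Sections 4.1 and 4.2 we write $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$ and $Y=[0,1]^{d-1}$.

### 4.1 Proof of Theorem 1

We pass to a Poisson problem, in which disjoint regions can be treated separately, and remove one stage at a time.

Fix two cubes $P_0,P_1\subset Y$ of side $p<1$, and smooth functions $\chi_0,\chi_1$ with values in $[0,1]$ and disjoint supports in $Y$, such that $\chi_j=1$ on $P_j$. Fix $\lambda\in(0,1]$ with $\lambda\|\nabla^2\chi_j\|\le1$ everywhere. Let $\Phi$ be the set of $C^2$ functions $\phi$ on $\mathbb R^{d-1}$, supported in $Y$, with $0\le\phi\le\lambda$ and $\|\nabla^2\phi\|\le1$. Put
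$$V_\phi=\{(y,z):y\in Y,\ 0<z\le\phi(y)\}.$$

In each stage, an *$R$-stage learner* chooses a positive integrable function $w$ on $Y\times(0,\lambda]$. It watches a Poisson process whose points arrive in $V_\phi$ at rate $w(x)\,dx$ per unit time, and it ends the stage at a finite stopping time of its choice. It may randomize, and it finally outputs a set $\hat V$. Let $J$ be the total number of points it has seen.

**Lemma 1** There is $c_1\in(0,1/8]$, depending only on $d$, with the following property. For all $R\ge0$ and $N\ge1$, there is a prior on $\Phi$ under which every $R$-stage learner satisfies
$$E\big[N^{a_R}|\hat V\triangle V_\phi|+J/N\big]\ge c_1^{R+1}.\tag{2}$$

*Proof.* For $R=0$, let $\phi$ be $0$ or $\lambda\chi_0$ with equal probabilities. The left side of (2) is then at least $\frac\lambda2\int\chi_0$, which exceeds $c_1$ if $c_1$ is small.

*The prior.* Let $R\ge1$, and set
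$$m=\lceil(16N)^{1/(d+1)}\rceil,\qquad M=m^{d-1},\qquad\ell=p/m,\qquad N'=N^a.$$
Choose independently a fair bit $\sigma$, a height $\zeta$ uniform on $\{j\lambda/m^2:0\le j<m^2\}$, and functions $\phi_1,\dots,\phi_M$ from the prior for $(R-1,N')$. Divide $P_\sigma$ into the cubes $y_i+\ell Y$, $i=1,\dots,M$, and define
$$\phi(y)=\lambda\chi_{1-\sigma}(y)+\zeta\chi_\sigma(y)+\sum_{i=1}^M\ell^2\phi_i\Big(\frac{y-y_i}{\ell}\Big).$$
At each point at most one term has a nonzero Hessian, and $\zeta+\ell^2\lambda\le\lambda$. Hence $\phi\in\Phi$.

The function $\phi_i$ affects $V_\phi$ only in the slab
$$\Sigma_i=(y_i+\ell Y)\times(\zeta,\zeta+\ell^2\lambda].$$
An affine map takes $\Sigma_i$ onto $Y\times(0,\lambda]$ and $V_\phi\cap\Sigma_i$ onto $V_{\phi_i}$, and it divides volumes by $\ell^{d+1}$.

*The first stage.* By conditioning on the learner's random numbers, we may assume it is deterministic. If $E[J]\ge N/8$, then (2) holds, so assume $P(J\ge N)\le1/8$.

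Let $w$ be the first choice. Realize the first stage by a Poisson process $\Pi$ of rate $w$ on all of $Y\times(0,\lambda]$, independent of $\phi$, of which the learner sees the points in $V_\phi$. Let $B_j=P_j\times(0,\lambda]$ and $W_j=\int_{B_j}w$. Let $T$ be the time of the $\lceil N\rceil$th arrival in $B_{1-\sigma}$. Since $B_{1-\sigma}\subset V_\phi$, the first stage ends by time $T$ unless $J\ge N$.

Let $\mathcal E_i$ be the event that the first stage ends by time $T$ and that $\Pi$ has no point in $\Sigma_i$ up to time $T$. The sets $\Sigma_i$ and $B_{1-\sigma}$ are disjoint. Given $(\sigma,\zeta)$, the expected number of points in $\Sigma_i$ up to time $T$ is therefore $\lceil N\rceil W_{1-\sigma}^{-1}\int_{\Sigma_i}w$.

As $i$ and $\zeta$ vary, the slabs are $Mm^2=m^{d+1}$ subsets of $B_\sigma$ with disjoint interiors. When $W_\sigma\le W_{1-\sigma}$, the average of this expected number over $i$ and $\zeta$ is thus at most $2N/m^{d+1}\le1/8$. Since $W_\sigma\le W_{1-\sigma}$ has probability at least $1/2$,
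$$\frac1M\sum_{i=1}^MP(\mathcal E_i)\ge\frac12-\frac18-\frac18=\frac14.\tag{3}$$

*The remaining stages.* Fix $i$, and condition on $\Pi$, $\sigma$, $\zeta$, and all $\phi_j$ with $j\ne i$. These variables are independent of $\phi_i$. They determine whether $\mathcal E_i$ occurs, and on $\mathcal E_i$ they determine everything seen in the first stage.

In later stages, the points outside $\Sigma_i$ can be simulated without knowing $\phi_i$. On $\mathcal E_i$, the later stages therefore form an $(R-1)$-stage learner for $\phi_i$. Let $J_i$ count the points seen in $\Sigma_i$ during these stages, and let
$$\Delta_i=\ell^{-(d+1)}|(\hat V\triangle V_\phi)\cap\Sigma_i|.$$
The induction hypothesis gives
$$E\big[(N')^{a_{R-1}}\Delta_i+J_i/N'\big]\ge c_1^RP(\mathcal E_i).\tag{4}$$

Now $a_R=a+a\,a_{R-1}$. Also $N^a\ell^{d+1}M=p^{d+1}N^a/m^2\ge c$, and $MN'\ge N$. Hence
$$N^{a_R}|\hat V\triangle V_\phi|+\frac JN\ge\frac cM\sum_{i=1}^M\Big[(N')^{a_{R-1}}\Delta_i+\frac{J_i}{N'}\Big],$$
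with $c$ independent of $R$, $N$, and $c_1$. By (3) and (4), inequality (2) follows if $c_1\le c/4$. ∎

To prove the theorem, let $b(y)=d+1-|y|^2$, and let $f_\phi$ be the uniform density on
$$\{(y,z):y\in Y,\ 0\le z\le b(y)+\phi(y)\}.$$
This body is convex because $\|\nabla^2\phi\|\le1$. Its volume lies in $[2,d+2]$, so $f_\phi\in\mathcal F$. The volume-preserving map $(y,z)\mapsto(y,z-b(y))$ takes the part above the graph of $b$ to $V_\phi$.

A learner can run any $R$-stage procedure in the self-normalized model. It simulates the Poisson points in the known part of the body and merges them with the observed points. In order of arrival, the merged points are independent draws from the density proportional to $wf_\phi$. This learner has $J\le n$.

Let $\hat V$ be the image of the set $\{\hat f>1/(2d+4)\}$, intersected with $Y\times(0,\lambda]$. Then
$$\int(\hat f-f_\phi)^2\ge(2d+4)^{-2}|\hat V\triangle V_\phi|.$$
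Lemma 1 with $N=2n/c_1^{R+1}$ gives $E|\hat V\triangle V_\phi|\ge\frac12c_1^{R+1}N^{-a_R}$. Since $a_R\le2$, this is at least $c^Rn^{-a_R}$. ∎

### 4.2 Proof of Theorem 2

Here we use a family that is linear in its parameter, so that each normalizing constant is one linear measurement. When $d=1$, the variable $y$ is absent.

Let $k,m\ge1$ be integers, $t=m^{-2}$, and $\tau\in[0,1]$. Put $s(y,z)=\tau+d+1-|y|^2-z$, and define the convex body and shell
$$U=\{y\in Y,\ z\ge-(d+2),\ s\ge0\},\qquad\Sigma=\{y\in Y,\ t\le s\le2t\}.$$
The coordinates $(y,s)$ preserve volume. In these coordinates, divide $\Sigma$ into $M=k^dm^{d-1}$ boxes with sides $\sqrt t/k$ in $y$ and $t/k$ in $s$. Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)^d$, with $|\psi|\le1$ and $\int\psi=0$. Let $\psi_i$ be its rescaled copy on box $i$.

For $\theta\in[-1,1]^M$, define on $U$
$$f_\theta=\frac1\kappa\Big(2-\frac t{t+s}+\alpha\sum_{i=1}^M\theta_i\psi_i\Big),\qquad\alpha=c_2k^{-2},$$
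where $c_2\le1/4$. The normalizing constant $\kappa\in[5,C]$ does not depend on $\theta$.

We check concavity. Along a direction $(u_y,u_z)$, let $\dot s$ be the derivative of $s$. The second derivative of $s$ is $-2|u_y|^2$. So the second derivative of $2-t/(t+s)$ is
$$-\frac{2t\dot s^2}{(t+s)^3}-\frac{2t|u_y|^2}{(t+s)^2}.$$
This is nonpositive on $U$. On $\Sigma$ it is at most $-\frac2{27}q$, where $q=\dot s^2/t^2+|u_y|^2/t$. The second derivative of $\psi_i$ is at most $Ck^2q$ in absolute value. For small $c_2$, each $f_\theta$ is thus positive and concave on $U$, and $f_\theta\in\mathcal F$.

For a tilt $w$, let $G_\theta$ be the law with density proportional to $wf_\theta$.

**Lemma 2** Suppose $M\ge3$, the procedure is told at most $M/2$ normalizing constants, and each of its tilts satisfies $8n\alpha^2G_0(\Sigma)\le M$. Then its worst-case MISE is at least $c\alpha^2t$.

*Proof.* Write $f_\theta=f_0(1+\Psi)$, where $|\Psi|\le\alpha1_\Sigma$. The Kullback–Leibler divergence is at most the $\chi^2$ divergence, so
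$$\mathrm{KL}(G_\theta\|G_0)\le\frac{\mathrm{Var}_{G_0}\Psi}{(1+E_{G_0}\Psi)^2}\le2\alpha^2G_0(\Sigma).$$
Let $\theta$ be uniform on $[-1,1]^M$, and let $P$ be the joint law of $\theta$ and the run of the procedure. Define $Q$ in the same way, except that draws come from $G_0$ while the reported constants remain $\int wf_\theta$. Extend the procedure arbitrarily to histories on which it is undefined. The chain rule gives $\mathrm{KL}(P\|Q)\le M/4$.

The $\psi_i$ are orthogonal, with $\int\psi_i^2\asymp t/M$. Projecting $\hat f-f_0$ onto their span gives an estimate $\hat\theta$ with
$$\int(\hat f-f_\theta)^2\ge c\alpha^2t\,|\hat\theta-\theta|^2/M.\tag{5}$$
Let $\mathcal E=\{|\hat\theta-\theta|^2\le\eta M\}$, where $\eta$ solves $1+2/\eta=e^{12}$.

Under $Q$, the draws can be generated from random numbers independent of $\theta$. Given these numbers, $\hat\theta$ depends only on at most $M/2$ adaptively chosen linear measurements of $\theta$.

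Suppose for the moment that $\theta$ is standard normal. After each measurement, it is conditionally standard normal on the affine subspace consistent with the measurements so far. The final subspace has dimension at least $M/2$. Markov's inequality then bounds the probability of $\mathcal E$ by
$$e^ME\big[e^{-|\hat\theta-\theta|^2/\eta}\big]\le e^M(1+2/\eta)^{-M/4}=e^{-2M}.$$
The uniform density on $[-1,1]^M$ is at most $e^M$ times the standard normal density, so $Q(\mathcal E)\le e^{-M}$.

Finally, $P(\mathcal E)\log(1/Q(\mathcal E))\le\mathrm{KL}(P\|Q)+\log2$. Hence $P(\mathcal E)\le1/2$, and (5) completes the proof. ∎

For part (a), take $m=1$ and $k=\lceil3n^{1/(d+4)}\rceil$. For part (b), take $k=1$ and $m=\lceil3n^{1/(d-1)}\rceil$, and note that there are at most $n$ stages. In both cases Lemma 2 applies with the trivial bound $G_0(\Sigma)\le1$.

For part (c), take $k=1$ and $m=\lceil3n^{1/(d+1)}\rceil$. We position the family according to the single tilt $w$. Let $\nu(A)=\int_Aw$, and put
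$$U_+=Y\times[0,d+2],\qquad U_-=Y\times[-(d+2),0].$$
After reflecting $z$ if necessary, $\nu(U_+)\le\nu(U_-)$. For every $\tau\in[0,1]$ we have $\Sigma\subset U_+$ and $U_-\subset U$.

A given point lies in $\Sigma$ for a set of $\tau$ of measure at most $t$. Averaging over $\tau$ shows that some $\tau$ gives $\nu(\Sigma)\le t\nu(U_+)\le t\nu(U)$. Since $f_0$ varies by at most a factor of 2 on $U$, this $\tau$ has $G_0(\Sigma)\le2t$. Then $8n\alpha^2G_0(\Sigma)\le nm^{-2}\le M$, and Lemma 2 applies. ∎

### 4.3 Depth and Local Geometry

From now on $d\ge3$ and $f\in\mathcal F$.

**Lemma 3** For all $v>0$, $F(\{D\le v\})\le Cv^a$.

*Proof.* Let $\mu=f(x_0)=\max f$. Put $U_j=\{f\ge\mu e^{-j}\}$ for $j\ge1$, and $U_0=\emptyset$. Log-concavity gives $U_j-x_0\subset j(U_1-x_0)$, so $|U_j|\le j^de/\mu$.

On $U_j\setminus U_{j-1}$ we have $f\le\mu e^{1-j}$ and $D\ge\mu e^{-j}\mathrm{cap}_{U_j}$. By (F1),
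$$F(\{D\le v\})\le C\sum_{j\ge1}\mu e^{-j}|U_j|^{1-a}(ve^j/\mu)^a\le Cv^a\sum_{j\ge1}(j^de^{-j})^{1-a}.$$
The series converges. ∎

For $x\in\Omega$, define
$$O_x=\{z:f(x+z)\ge f(x)/e\},\qquad M_x=O_x\cap(-O_x),\qquad m(x)=f(x)|M_x|.$$
The set $M_x$ is a symmetric convex body, and we write $\|\cdot\|_x$ for its norm.

A supergradient of $\log f$ at $x$ defines a linear functional bounded by 1 in absolute value on $M_x$. Together with concavity, this gives
$$f(x+z)\le f(x)e^{\|z\|_x}\ \text{ for all }z,\qquad f(x+z)\ge f(x)e^{-\|z\|_x}\ \text{ for }\|z\|_x\le1.\tag{6}$$

**Lemma 4** Let $x\in\Omega$.

(a) If $\|y-x\|_x\le1/8$, then $\frac14\|\cdot\|_x\le\|\cdot\|_y\le4\|\cdot\|_x$.

(b) If $\|z\|_x\le1/2$, then $D(x+z)\ge cm(x)$.

(c) For all $z$, $\min\{D(x+z),D(x-z)\}\le Cm(x)e^{-\|z\|_x/6}$.

In particular, $D(x)\asymp m(x)$.

*Proof.* (a) Suppose $\|y-x\|_x\le1/2$. By (6), $f\ge e^{-2}f(y)$ on $y+M_x/2$. Concavity then gives $M_x/4\subset M_y$, that is, $\|\cdot\|_y\le4\|\cdot\|_x$. If $\|y-x\|_x\le1/8$, it follows that $\|x-y\|_y\le1/2$, and we may exchange $x$ and $y$.

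(b) Every halfspace containing $x+z$ contains at least half of $x+z+M_x/2$. On that set, $f\ge f(x)/e$.

(c) By continuity of $D$ on $\Omega$, we may assume $z\ne0$. Let $P$ be the polar body of $O_x$, and let $p(y)=\max_{u\in P}u\cdot y$ be the gauge of $O_x$. Then $\|y\|_x=\max\{p(y),p(-y)\}$. By concavity, $f(x+y)\le f(x)e^{-p(y)}$ whenever $p(y)>1$.

The centroid $u_0$ of $P$ satisfies the classical inclusion $-(P-u_0)\subset d(P-u_0)$. In terms of support functions,
$$p(-y)\le d\,p(y)-(d+1)\,u_0\cdot y.\tag{7}$$
Choose the sign of $z$ so that $p(z)=\|z\|_x$, and choose $u_1\in P$ with $u_1\cdot z=p(z)$. Put $u=(u_0+2u_1)/3\in P$. Since $u_0\cdot z\ge-p(-z)\ge-\|z\|_x$, we have $u\cdot z\ge\|z\|_x/3$.

Let $y$ lie in the halfspace $H=\{y:u\cdot y\ge u\cdot z\}$. Then $p(y)\ge u\cdot y\ge\|z\|_x/3$. Also $u_0\cdot y\ge-2u_1\cdot y\ge-2p(y)$, so (7) gives $\|y\|_x\le(3d+2)p(y)$. Using (6) when $p(y)\le1$, we obtain throughout $H$
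$$f(x+y)\le Cf(x)e^{-p(y)}\le Cf(x)\,e^{-\|z\|_x/6}\,e^{-\|y\|_x/(6d+4)}.$$
The last factor has integral $C|M_x|$. Since $x+H$ contains $x+z$, this proves (c). ∎

Let $v_k=8^{-k}$, $t_k=v_k^a$, and $S_0=\emptyset$. Call a closed convex set $S_k$ *accurate* if
$$\{D\ge2v_k\}\subset S_k\subset\{D\ge v_k/2\}.\tag{8}$$
Accurate sets increase with $k$. On the *layer* $A_k=S_k\setminus S_{k-1}$ we have $v_k/2\le D<16v_k$. By Lemma 3,
$$F(A_k)\le Ct_k,\qquad F(\mathbb R^d\setminus S_k)\le Ct_k.\tag{9}$$

The next lemma shows that accurate sets reveal neighborhoods on which $f$ is well behaved.

**Lemma 5** From accurate sets $S_{k-1},S_k,S_{k+1}$, and without further knowledge of $f$, one can cover $A_k$ by at most $Ct_k/v_k$ parallelepipeds $B=x+T[-1,1]^d$. On each of them $f\asymp v_k/|B|$, and $\xi\mapsto\log f(x+T\xi)$ is 2-Lipschitz on $[-1,1]^d$ for the maximum norm.

*Proof.* For $x\in A_k$, let $\hat M_x=(S_{k+1}-x)\cap(x-S_{k+1})$. We claim that
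$$cM_x\subset\hat M_x\subset C_1M_x.\tag{10}$$
If $z\in\hat M_x$, then $D(x\pm z)\ge v_k/16\ge cm(x)$. Lemma 4(c) then bounds $\|z\|_x$.

Conversely, Lemma 4 gives $D(x+z)\ge cD(x)$ for $\|z\|_x\le1/2$. Since $D$ is log-concave, $D(x+z)\ge D(x)/2\ge2v_{k+1}$ when $\|z\|_x$ is at most a small constant. This proves (10).

By Auerbach's lemma, there is a linear map $T_x$ with
$$T_x[-1,1]^d\subset\hat M_x/(2C_1)\subset d\,T_x[-1,1]^d.$$
Put $B_x=x+T_x[-1,1]^d$. Then $x+c_3M_x\subset B_x\subset x+M_x/2$ for some $c_3\in(0,1/2]$.

By (6), the concave function $\xi\mapsto\log(f(x+T_x\xi)/f(x))$ is bounded by 1 in absolute value on $[-2,2]^d$. It is therefore 2-Lipschitz on $[-1,1]^d$. Also $f(x)|B_x|\asymp m(x)\asymp v_k$.

Now choose points $x_1,x_2,\dots$ of $A_k$, each outside the earlier parallelepipeds, for as long as possible. Let $c_4=c_3/17$. Suppose $x_i+c_4M_{x_i}$ and $x_j+c_4M_{x_j}$ share a point, with $i<j$. Two applications of Lemma 4(a) give $\|x_j-x_i\|_{x_i}\le17c_4=c_3$, which contradicts $x_j\notin B_{x_i}$. So these sets are disjoint.

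Each of them has $F$-measure at least $cv_k$ by (6). Each lies in $\{D\le Cv_k\}$ by (6) and Lemma 4. Lemma 3 now bounds their number by $Ct_k/v_k$. ∎

### 4.4 Proof of Theorem 3

We may assume that $n$ is large. We may also assume $R\le\lceil\log_2\log n\rceil$, because at this value $(\log n/n)^{a_R}$ is already within a constant factor of $(\log n/n)^{a_\infty}$. Put $\gamma=4/(d+8)$, so that
$$(1-\gamma)\beta=\gamma,\qquad\gamma(1+\beta)=\beta.$$

The sets $S_k$ constructed below are polytopes determined by the draws, and we fix measurable rules for all choices. If the sets are not nested, or if the construction in Lemma 5 fails or exceeds its bound, the procedure returns $\hat f=0$.

**Step 1: the tilts.** Let $K_0=0$. Suppose that before stage $r$ we have accurate sets $S_k$ for $k\le K'=K_{r-1}$. Put $\Lambda=\sum_{k=1}^{K'}t_kv_k^{-\gamma}$, and use the tilt
$$w=1+v_k^{-\gamma}/\Lambda\ \text{ on }A_k\ \ (1\le k\le K'),\qquad w=1/t_{K'}\ \text{ outside }S_{K'}.\tag{11}$$
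Then $w\ge1$, and (9) gives $1\le Z\le C$.

Make $n_r=\lfloor n2^{-(R-r+2)}\rfloor$ draws $X_j$, and form the self-normalized estimate
$$\hat F(H)=\frac{\sum_j1_H(X_j)/w(X_j)}{\sum_j1/w(X_j)}.$$
Let $K_r$ be the largest $k>K'$ such that
$$v_k\ge C_2\,t_{K'}\log n/n_r,\tag{12}$$
and let $K_r=K'$ if there is none. Here $C_2\ge1$ is a large constant. For $K'<k\le K_r$, let $S_k$ be the set of $x$ such that $\hat F(H)\ge v_k$ for every closed halfspace $H\ni x$. This set is convex.

**Step 2: the new sets are accurate.** Suppose $K_r>K'$, and consider halfspaces with $v_{K_r}/2\le F(H)\le2v_{K'+1}$. Since $2v_{K'+1}<v_{K'}/2$, such an $H$ misses $S_{K'}$. So $w$ is constant on $H$, and the probability of $H$ under the sampling law is
$$\frac{F(H)}{t_{K'}Z}\ge\frac{cC_2\log n}{n_r}.$$
Also $n_r\ge C_2\log n$ by (12).

Apply (F3) to the numerator of $\hat F$. Apply Hoeffding's inequality to the denominator, whose terms lie in $(0,1]$ and have mean $1/Z\ge c$. For large $C_2$, with probability at least $1-n^{-2}$, all these halfspaces satisfy
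$$F(H)/2<\hat F(H)<2F(H).$$

If $D(x)\ge2v_k$, then every halfspace containing $x$ includes one of measure exactly $2v_k$, so $x\in S_k$. If $D(x)<v_k/2$, then $x$ lies in a halfspace of measure exactly $v_k/2$, so $x\notin S_k$. This proves (8). With probability at least $1-1/n$, the sets from all stages are therefore accurate.

Maximality of $K_r$ gives $t_{K_r}\le(C2^{R-r}t_{K_{r-1}}\log n/n)^a$. We iterate this and use $\sum_jja^j<\infty$. From now on write $K=K_R$ and $K'=K_{R-1}$. Then
$$t_K\le C(\log n/n)^{a_R},\qquad nv_K\ge t_{K'}\ge t_K.\tag{13}$$
The second assertion follows from (12) at the last stage in which $K_r$ increased.

**Step 3: the fit.** Still in stage $R$, and with the same tilt, make two further samples of size $n'=\lfloor n/4\rfloor$. The total number of draws is at most $n$. Condition on the earlier draws, and suppose the sets are accurate.

Let $1/\hat Z$ be the average of $1/w$ over the first new sample. It has mean $1/Z$ and variance at most $1/n'$. Hence $\hat Z/Z\in[1/2,2]$ except with probability $C/n$. On this event, $\tilde f=(\hat Z/Z)f$ satisfies
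$$\int(\tilde f^{1/2}-f^{1/2})^2\le C(Z/\hat Z-1)^2,$$
and the right side has expectation at most $C/n$. Condition now on a value of $\hat Z$ in this range.

For $1\le k<K$, use Lemma 5 to partition $A_k$ into at most $Ct_k/v_k$ cells, each contained in one parallelepiped. The tilt has a constant value $w_k$ on $A_k$.

Fix a cell $\Gamma\subset B$, and let $\mu=v_k/|B|$ and
$$\delta=\min\{1,(nv_kw_k)^{-2/(d+4)}\}.$$
By Lemma 5 and (F2), there is a finite set $\mathcal Q$ of functions on $B$, not depending on $f$, with three properties:

- every $q\in\mathcal Q$ satisfies $q\asymp\mu$;
- $\log|\mathcal Q|\le C\delta^{-d/2}$;
- some $q_0\in\mathcal Q$ satisfies $|q_0-\tilde f|\le C\delta\mu$ on $B$.

Using the second new sample, let $\hat q$ minimize
$$\int_\Gamma q^2-\frac2{n'}\sum_{j=1}^{n'}\frac{\hat Z}{w_k}\,q(X_j)1_\Gamma(X_j)$$
over $q\in\mathcal Q$. Let $\|\cdot\|$ be the norm of $L^2(\Gamma)$.

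For $h=q-q_0$, the variable $(\hat Z/w_k)h(X_j)1_\Gamma(X_j)$ has mean $\int_\Gamma h\tilde f$. Its second moment is at most $C\mu\|h\|^2/w_k$, and its absolute value is at most $C\mu/w_k$. Let $\varepsilon(h)$ be its sample average minus its mean. By Bernstein's inequality and a union bound, for each $s>0$ the following holds with probability at least $1-e^{-s}$:
$$\varepsilon(q-q_0)\le\frac18\|q-q_0\|^2+\frac{C\mu(\log|\mathcal Q|+s)}{nw_k}\qquad\text{for all }q\in\mathcal Q.$$
The definition of $\hat q$ gives $\|\hat q-\tilde f\|^2\le\|q_0-\tilde f\|^2+2\varepsilon(\hat q-q_0)$. Combining these bounds and integrating over $s$, we get
$$E\|\hat q-\tilde f\|^2\le C\Big[\delta^2\mu^2|B|+\frac{\mu\delta^{-d/2}}{nw_k}\Big].$$
Since $(\hat q^{1/2}-\tilde f^{1/2})^2\le C(\hat q-\tilde f)^2/\mu$,
$$E\int_\Gamma(\hat q^{1/2}-\tilde f^{1/2})^2\le Cv_k(nv_kw_k)^{-\beta}.\tag{14}$$
When $nv_kw_k<1$, (14) follows instead from the trivial bound $Cv_k$.

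Let $\hat f_0$ equal the fitted function on each cell and vanish outside $S_{K-1}$. Return
$$\hat f=\min\Big\{1,\ \frac{\hat f_0}{\max\{1,\int\hat f_0\}}\Big\}.$$
Neither the rescaling nor the truncation increases the $L^2$ distance from $\hat f_0^{1/2}$ to $f^{1/2}$. After them the squared distance is at most 4, so the exceptional events contribute at most $C/n$. By (1), (9), and (14),
$$E\int(\hat f-f)^2\le C\Big[\frac1n+t_K+\sum_{k=1}^Kt_k(nv_kw_k)^{-\beta}\Big].\tag{15}$$

**Step 4: summing over layers.** For $k>K'$ we have $w_k=1/t_{K'}$, so the terms of the sum are proportional to $v_k^{a-\beta}$. Since $a<\beta$ for $d\ge3$, they increase geometrically. By (13), their sum is at most
$$Ct_K(nv_K/t_{K'})^{-\beta}\le Ct_K.$$

For $k\le K'$ we have $w_k\ge v_k^{-\gamma}/\Lambda$. These terms sum to at most
$$(\Lambda/n)^\beta\sum_{k=1}^{K'}t_kv_k^{-\gamma}=\Lambda^{1+\beta}n^{-\beta},\qquad\text{where }\Lambda=\sum_{k=1}^{K'}v_k^{a-\gamma}.$$
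The sign of $a-\gamma$ is that of $6-d$, which leaves three cases.

- If $d\le5$, then $\Lambda\le C$.
- If $d=6$, then $\Lambda=K'\le C\log n$ by (13), and $1+\beta=7/5$.
- If $d\ge7$, then $\Lambda\le Ct_Kv_K^{-\gamma}$, so (13) gives $\Lambda^{1+\beta}n^{-\beta}\le Ct_K(t_K/(nv_K))^\beta\le Ct_K$.

Substituting these bounds and (13) into (15) proves the theorem. ∎

## 5 CONCLUDING REMARKS

For bounded log-concave densities, the principle that IS does not help to estimate an entire density holds, at the level of minimax exponents, for every estimator based on one sampling distribution. It fails in every dimension $d\ge3$ when a second stage is allowed. In the self-normalized model we found the exponent for every fixed number of stages, and for $d\ge6$ the asymptotic number of stages needed to reach the limiting rate.

Three questions remain. First, our upper and lower bounds differ by logarithmic factors outside the cases listed in Corollary 1. Second, Theorem 1 is proved only in the self-normalized model. For $d\ge6$ and fixed $R\ge2$, we do not know whether exact likelihood ratios allow an exponent strictly between $a_R$ and $2/(d-1)$, or equal to the latter. Third, we have counted draws and ignored computation. The lower bounds apply to any implementation within the stated models, but practical use of the upper bound would need an efficient sampler for the tilts (11) and an efficient substitute for the search over a net.
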